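# Location–Scale Calibration for Arbitrary Convex Losses and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations to generalized posteriors, and the calibrations built on them, assume a known local structure at the target, such as smoothness or a separable penalty with strict complementarity. We show that convexity alone suffices outside a null set of problems. For every convex criterion and almost every linear tilt, the low-temperature Gibbs measure is asymptotically Gaussian, and its possibly singular covariance is the Alexandrov Hessian of the conjugate criterion. Existence of this Hessian is not enough at an individual tilt, and the proof rests on a maximal inequality adapted to the criterion. At almost every tilt we deduce a Bernstein–von Mises theorem for any square-integrable convex loss with any convex penalty or full-dimensional constraint. We also obtain a location–scale calibration that needs no Hessian, active set, or learning-rate tuning. In this generality the matrix square root matters at first order. The symmetric root remains valid, whereas the open-faced sandwich matrix can reduce the limiting coverage of a 95% lasso interval to about 83%.

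*Keywords: Alexandrov's theorem; Bernstein–von Mises; Convex penalty; Generalized Bayes; Laplace's method; Maximal inequality; Open-faced sandwich.*

## 1 Introduction

A generalized posterior exponentiates an empirical loss multiplied by a learning rate (Bissiri et al., 2016). Its spread depends on that rate and usually differs from the sampling variability of the loss minimizer. An affine transformation of the draws can remove the discrepancy (Shaby, 2014). Tamano and Tomo (2025) justify such a location–scale calibration when a convex penalty is scaled together with the loss. Under this scaling the penalty does not wash out. Its kinks survive in the limit, and the posterior may contract at different rates in different directions.

To our knowledge, existing normal approximations start from a prescribed second-order structure at the target. Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012), and Miller (2021) assume a nonsingular quadratic expansion. Convexity allows the individual losses to be non-smooth when their expectation is twice differentiable (Haberman, 1989; Hjort and Pollard, 1993). Brunel (2025, 2026) develops the convex-analytic approach for constrained estimators and log-concave posteriors. Bochkina and Green (2014) obtain Gaussian and gamma components at a polyhedral boundary. The closest result is Section D of Tamano and Tomo (2025), which treats a smooth loss with a locally separable penalty under strict complementarity. It calibrates the active coordinates once these are identified, and it leaves open the combination of a non-smooth loss with a non-smooth penalty. In optimization, a similar structure is known to hold for semialgebraic criteria after almost every linear perturbation (Drusvyatskiy et al., 2016). Population risks need not be semialgebraic, however, and their kinks can be dense.

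In this paper, we ask whether calibration needs any local structure beyond convexity. First, we prove that Laplace's method has a Gaussian limit for every convex criterion and almost every linear tilt. The covariance is the second derivative of the convex conjugate and may be singular. Second, we deduce a Bernstein–von Mises theorem and a feasible calibration with no differentiability assumption on the loss, its expectation, or the penalty. In linear and logistic regression, these results apply to the untilted posterior for almost every population coefficient. Third, we show that matrix square roots that are equivalent in the smooth theory can give different first-order coverage. A final example shows that the Gaussian limit can fail even where the conjugate is twice differentiable, so our theorem does not follow pointwise from Alexandrov's.

## 2 Problem setup

Let $\mathcal D_n=(X_1,\ldots,X_n)$ consist of independent units with common law $P^*$. A unit may be a cluster of observations. The parameter $\theta$ lies in $\mathbb R^p$ with $p$ fixed. For a loss $\ell$ and a penalty $\rho$, which absorbs the regularization parameter, put
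$$
G_n(\theta)=\frac1n\sum_{i=1}^n\ell(X_i,\theta)+\rho(\theta),\qquad M(\theta)=\mathbb E\,\ell(X,\theta),\qquad G=M+\rho .
$$
Our only standing condition is the following.

**Assumption 2.1 (Convexity).**

(i) The loss is measurable in $x$, finite and convex in $\theta$, and $\mathbb E\,\ell(X,\theta)^2<\infty$ for each $\theta$.

(ii) The penalty $\rho:\mathbb R^p\to(-\infty,\infty]$ is lower semicontinuous, convex, and finite on a nonempty open set.

One may subtract $\ell(x,0)$ before checking the moment condition. Infinite values of $\rho$ encode constraints. We fix a jointly measurable subgradient $\psi(x,\theta)\in\partial_\theta\ell(x,\theta)$.

To give a meaning to "almost every problem", we embed the criterion in a family indexed by a fixed *tilt* $z\in\mathbb R^p$. The generalized posterior is
$$
\Pi_n^\eta(d\theta)\propto\exp\bigl[-\eta n\{G_n(\theta)-z^\top\theta\}\bigr]\,d\theta,\qquad \eta\in\mathcal E_n=[\eta_{L,n},\eta_U],\tag{2.1}
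$$
where $\eta_U<\infty$ and $n\eta_{L,n}\to\infty$. Let $\hat\theta_n$ be any measurable minimizer of $G_n(\theta)-z^\top\theta$. At $z=0$, (2.1) is the posterior of Tamano and Tomo (2025) with a flat prior factor. Section 5.1 shows that changing a regression coefficient or a ridge center has the same effect on $G$ as changing $z$.

The target is described through the convex conjugate and the Fenchel gap,
$$
u(z)=\sup_\theta\{z^\top\theta-G(\theta)\},\qquad D(z,\theta)=G(\theta)-z^\top\theta+u(z)\ge0 .
$$
Let $\mathcal O$ be the interior of $\operatorname{dom}u=\{u<\infty\}$. This is the set of tilts at which the population minimizers form a nonempty bounded set, and it equals $\mathbb R^p$ when $G$ is strongly convex. Let $\mathcal A$ be the set of $z\in\mathcal O$ at which
$$
u(z+y)=u(z)+\theta_z^\top y+\tfrac12y^\top H_zy+o(\|y\|^2)\tag{2.2}
$$
for a vector $\theta_z$ and a symmetric matrix $H_z\succeq0$. By the theorem of Alexandrov (1939), $\mathcal O\setminus\mathcal A$ is Lebesgue null. For $z\in\mathcal A$, the target $\theta_z$ is the unique minimizer of $G(\theta)-z^\top\theta$. We write
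$$
H=H_z,\qquad T=\operatorname{range}H,\qquad K=\operatorname{var}\psi(X,\theta_z),\qquad V=HKH .
$$
If $G$ has a positive definite Hessian $J$ at $\theta_z$, then $H=J^{-1}$ and $V$ is the usual sandwich. For the lasso under strict complementarity, $T$ is spanned by the active coordinates.

Throughout, $|\cdot|$ is Lebesgue measure, $\mathbb B(c,r)$ is a closed ball, and $W_2$ is the quadratic Wasserstein distance. We write $A^+$ for the Moore–Penrose inverse, $P_T$ for the orthogonal projection onto $T$, and $\sigma_C(w)=\sup_{c\in C}c^\top w$. Matrix square roots are symmetric and positive semidefinite. Suprema of random quantities are assumed measurable.

The statistical results depend on one deterministic property of the population criterion.

**Definition 2.2 (Regular tilt).** Let $\pi_{t,z}(d\theta)\propto\exp\{-tD(z,\theta)\}\,d\theta$. A tilt $z\in\mathcal A$ is *regular* if the law of $\sqrt t(\theta-\theta_z)$ under $\pi_{t,z}$ converges weakly to $N(0,H_z)$ as $t\to\infty$.

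## 3 Main results

This section shows that almost every tilt is regular and that regularity transfers from the population to the posterior. Sections A and B contain the proofs.

**Theorem 3.1 (Laplace's method almost everywhere).** *Let $G:\mathbb R^p\to(-\infty,\infty]$ be lower semicontinuous, convex, and finite on a nonempty open set. Then Lebesgue-almost every $z\in\mathcal O$ is regular. At a regular tilt, all moments of $\sqrt t(\theta-\theta_z)$ converge as well.*

When $H_z$ is nonsingular, this is the classical Laplace approximation. The content lies in the singular case, which occurs on sets of tilts of positive measure for the usual sparsity and low-rank penalties. There, the marginal density along $T$ is a Gaussian factor multiplied by the mass of a thin transverse fiber. The expansion (2.2) does not prevent that mass from varying at scale $t^{-1/2}$, as Section 5.3 shows. Theorem 3.1 confines this behavior to a null set.

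A specified tilt can be checked with the next criterion, which is modeled on the partial smoothness of Lewis (2002).

**Proposition 3.2 (A pointwise criterion).** *Let $\theta_0$ minimize $G(\theta)-z^\top\theta$, with $G$ finite near $\theta_0$. In orthogonal coordinates $\theta-\theta_0=(\alpha,\gamma)\in\mathbb R^q\times\mathbb R^{p-q}$, write $f(\alpha,\gamma)=D(z,\theta)$. Suppose that a continuous map $\chi(\alpha)=o(\|\alpha\|)$ satisfies the following conditions.*

*(i) $f\{\alpha,\chi(\alpha)\}=\frac12\alpha^\top J\alpha+o(\|\alpha\|^2)$ with $J\succ0$.*

*(ii) The sets $F_\alpha=\partial_\gamma f\{\alpha,\chi(\alpha)\}$ converge to $F_0$ in Hausdorff distance as $\alpha\to0$, and $0\in\operatorname{int}F_0$.*

*Then $z$ is regular and $H_z=\operatorname{diag}(J^{-1},0)$.*

The smooth case is $q=p$, and the separable setting of Tamano and Tomo (2025) has $\chi=0$. Only the population criterion enters. The proposition therefore also covers a Huber or quantile loss with a lasso penalty, provided that strict complementarity holds and $M$ is $C^2$ with positive definite Hessian.

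We now pass to the posterior. Put $w_n=n^{-1/2}\sum_i\{\psi(X_i,\theta_z)-\mathbb E\psi(X,\theta_z)\}$.

**Theorem 3.3 (Normal approximation).** *Suppose that Assumption 2.1 holds and $z\in\mathcal A$.*

*(i) With probability tending to one, $\hat\theta_n$ exists and (2.1) is proper for all $\eta>0$. Moreover,*
$$
\sqrt n(\hat\theta_n-\theta_z)=-Hw_n+o_p(1)\to_dN(0,V).
$$

*(ii) If $z$ is regular, and hence for almost every $z\in\mathcal O$,*
$$
\sup_{\eta\in\mathcal E_n}W_2\Bigl[\operatorname{Law}\{\sqrt{\eta n}(\theta-\hat\theta_n)\mid\mathcal D_n\},\,N(0,H)\Bigr]\to_p0 .
$$

Part (i) follows the familiar principle that the derivative of the solution map determines the sampling law (King and Rockafellar, 1993; Davis et al., 2024). Part (ii) is where Theorem 3.1 enters. The loss may have a kink at the target with positive probability. The proof shows that all its subgradients there then have the same projection onto $T$, so $V$ does not depend on the choice of $\psi$.

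**Remark 3.4 (Proximal maps).** For $G=\frac12\|\cdot\|^2+\rho$, the mean $m_t(z)$ of $\pi_{t,z}$ is the approximation to $\operatorname{prox}_\rho(z)$ proposed by Osher et al. (2023). Morales et al. (2026) prove that its error is $O(t^{-1/2})$ and that this order can be attained. Theorem 3.1 shows that the error is $o(t^{-1/2})$ for almost every $z$. Since $\nabla m_t(z)=t\operatorname{var}_{\pi_{t,z}}(\theta)$, the Jacobians also converge almost everywhere.

## 4 Practical plug-in calibration

This section constructs a calibration that requires no knowledge of $T$. Its proofs are in Section C.

Because $G_n$ may have no useful Hessian, we estimate $H$ from the posterior covariance, as Chernozhukov and Hong (2003) do in the nonsingular case. Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\Pi_n^\eta$. The matrix $\Sigma$ is positive definite because the posterior has a density. Let $\hat K$ be the centered sample covariance of $\psi(X_i,\hat\theta_n)$, and set
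$$
\hat H=\eta n\Sigma,\qquad\hat V=\hat H\hat K\hat H,\qquad
\theta_{\rm calib}=\hat\theta_n+\hat V^{1/2}(n\Sigma)^{-1/2}(\theta-\bar\theta),\quad\theta\sim\Pi_n^\eta .\tag{4.1}
$$
This is the symmetric-root map of Tamano and Tomo (2025), applied to all $p$ coordinates with $\hat H$ in place of the inverse curvature. The matrix $\hat H^{-1/2}$ diverges when $H$ is singular, but no thresholding is needed.

**Theorem 4.1 (Calibration under convexity).** *Suppose that Assumption 2.1 holds and $z$ is regular. Uniformly over $\eta\in\mathcal E_n$, we have $\hat H\to_pH$, $\hat V\to_pV$, and*
$$
W_2\Bigl[\operatorname{Law}\{\sqrt n(\theta_{\rm calib}-\hat\theta_n)\mid\mathcal D_n\},\,N(0,V)\Bigr]\to_p0 .
$$
*For every fixed matrix $\Gamma$ with $\Gamma V\Gamma^\top\succ0$, the conditional law of $\sqrt n\,\Gamma(\theta_{\rm calib}-\hat\theta_n)$ converges to $N(0,\Gamma V\Gamma^\top)$ in total variation, with the same uniformity.*

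Together with Theorem 3.3(i), this gives frequentist coverage.

**Corollary 4.2 (Calibrated intervals).** *Under the conditions of Theorem 4.1, let $\tau:\mathbb R^p\to\mathbb R$ be measurable and $C^1$ near $\theta_z$, with $\nabla\tau(\theta_z)^\top V\nabla\tau(\theta_z)>0$. At any data-selected rate in $\mathcal E_n$, an equal-tailed credible interval for $\tau(\theta_{\rm calib})$ covers $\tau(\theta_z)$ with probability tending to its nominal level.*

At a selected rate, $\bar\theta$ and $\Sigma$ may be replaced by the sample moments of any diverging number of independent posterior draws.

**Remark 4.3 (The choice of matrix root).** With the same plug-in estimates, the open-faced sandwich (OFS) matrix of Shaby (2014) gives
$$
\theta_{\rm OFS}=\hat\theta_n+\hat H\hat K^{1/2}(n\Sigma)^{-1/2}(\theta-\bar\theta).\tag{4.2}
$$
The draws (4.1) and (4.2) have exactly the same mean and covariance. They also have the same limit when $H$ is nonsingular, as Tamano and Tomo (2025) observe. When $H$ is singular, standardization magnifies non-Gaussian fluctuations in $T^\perp$ to order one. The factor $\hat V^{1/2}$ annihilates these directions in the limit, whereas $\hat K^{1/2}$ can first mix them into $T$. Section 5.2 computes the effect.

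## 5 Illustrations

We give three analytical illustrations. They concern the meaning of the null set, the matrix root, and an exceptional tilt.

### 5.1 Almost every regression problem

Let $X=(x,y)$ and $\ell(X,\theta)=b(x^\top\theta)-yx^\top\theta$, where $b(s)=s^2/2$ or $b(s)=\log(1+e^s)$. Fix a design law with $\mathbb E[xx^\top]\succ0$ and a penalty $\rho\ge0$, and suppose that Assumption 2.1 holds. Let $\beta$ be the unpenalized population coefficient, so that $\mathbb E[yx]=\mathbb E[xb'(x^\top\beta)]=:\zeta(\beta)$. The regression model need not be correctly specified.

The population criterion is the fixed function $\mathbb E\,b(x^\top\theta)+\rho(\theta)$ tilted by $\zeta(\beta)$. It is coercive, because $M$ has the unique minimizer $\beta$ and $\rho\ge0$. The map $\zeta$ is $C^1$ with nonsingular Jacobian, so preimages of null sets are null. Theorems 3.3 and 4.1 therefore hold for the *untilted* posterior for almost every $\beta$, whatever the penalty. This does not exclude sparse targets: the lasso target, for example, is sparse on a set of $\beta$ of positive measure.

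For a general loss, suppose that $\rho$ is the sum of a convex function and a ridge term $\frac\lambda2\|\theta-\mu\|^2$ with $\lambda>0$. Moving $\mu$ is a tilt, so the same conclusions hold for almost every center $\mu$. One instance is median regression with $(x,y)$ supported on all of $\mathbb Z^{p+1}$. Its population risk has a kink along every rational hyperplane and is differentiable on no open set.

### 5.2 Failure of the OFS matrix for the lasso

Take $p=2$ and $\ell(x,\theta)=\frac12\|\theta\|^2-x^\top\theta$, with $\mathbb EX=0$ and $\operatorname{var}X=K\succ0$. Let $\rho=\|\cdot\|_1$, $z_1>1$, and $|z_2|<1$. By Proposition 3.2, $z$ is regular, with $\theta_z=(z_1-1,0)^\top$ and $H=\operatorname{diag}(1,0)$. Thus (4.1) gives nominal limiting coverage for the first coordinate.

The posterior is a product over the two coordinates. By dominated convergence, $\sqrt{\eta n}(\theta_1-\hat\theta_{n,1})$ tends to $Z\sim N(0,1)$, and $\eta n\theta_2$ tends to the law with density proportional to $\exp(z_2w-|w|)$. All moments converge. Let $L$ have the standardized version of the latter law, independently of $Z$, and let $(k_1,k_2)$ be the first row of $K^{1/2}$. The conditional limit of the first coordinate of (4.2) is then given by
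$$
\sqrt{n/K_{11}}\,(\theta_{{\rm OFS},1}-\hat\theta_{n,1})\to_d\frac{k_1Z+k_2L}{(k_1^2+k_2^2)^{1/2}} .
$$
This law has a positive fourth cumulant whenever $K_{12}\ne0$. If $q_a$ denotes its $a$-quantile and $\Phi$ the standard normal distribution function, the 95% OFS interval has limiting coverage $\Phi(q_{0.975})-\Phi(q_{0.025})$.

Now take $K^{1/2}=\begin{pmatrix}\epsilon&1\\1&2/\epsilon\end{pmatrix}$. As $\epsilon\downarrow0$ and $z_2\uparrow1$, the limit law tends to a centered unit exponential, and the coverage tends to
$$
\Phi(-\log0.025-1)-\Phi(-\log0.975-1)\approx0.83 .
$$
By continuity, this undercoverage occurs on an open set of regular tilts.

### 5.3 An exceptional tilt

Keep the loss of Section 5.2, and take $z=0$ and $\rho(\theta)=\max(\theta_1^2/2,|\theta_2|)$. Zero lies in the relative interior of $\partial G(0)=\{0\}\times[-1,1]$, so strict complementarity holds in its usual sense. For $|y_2|\le1$,
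$$
\frac{y_1^2}4\le u(y)\le\frac{y_1^2}{2(2-|y_2|)} .
$$
The lower bound restricts the supremum to $\theta_2=0$, and the upper bound uses $\rho(\theta)\ge|y_2\theta_2|+(1-|y_2|)\theta_1^2/2$. Hence $0\in\mathcal A$ and $H=\operatorname{diag}(1/2,0)$. By Theorem 3.3(i), the estimator is asymptotically normal with $V_{11}=K_{11}/4$.

Under $\pi_{t,0}$, the pair $(v,w)=(\sqrt t\theta_1,t\theta_2)$ has density proportional to
$$
\exp\{-v^2/2-w^2/(2t)-\max(v^2/2,|w|)\}.
$$
Letting $t\to\infty$ and integrating over $w$ leaves a density proportional to $(2+v^2)e^{-v^2}$. This law is not Gaussian, and its variance is $7/10$. The tilt is therefore not regular.

In the posterior, the data add $\sqrt t\bar X_1v+\bar X_2w$ to the exponent, where $t=\eta n$. If $\eta\to0$ and $\eta n\to\infty$, both coefficients vanish in probability. Then $\hat V_{11}\to_p0.49K_{11}$, which is almost twice the correct value.

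## 6 Discussion

For convex criteria, the Gaussian approximation behind location–scale calibration holds at almost every tilt without smoothness, separability, or an identified active set. The posterior covariance recovers both the subspace in which the estimator fluctuates and the curvature along it. The symmetric root matters here because it keeps the remaining directions out of the limit.

The results have several limitations. They are pointwise in the tilt, give no rate, and do not assert uniform coverage near the exceptional set. For a functional with zero asymptotic variance, they show only that the estimation error and the interval length are both $o_p(n^{-1/2})$. Unlike Tamano and Tomo (2025), we keep the penalty fixed, omit a separate prior factor, and assume independent units. Independence is used only in Lemma B.2, the central limit theorem for $w_n$, and the estimation of $K$. We do not know whether Theorem 3.1 extends to weakly convex criteria.

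---

# Supplement

## A Proof of Theorem 3.1

The proof has three steps. A maximal inequality shows that, for almost every tilt, most comparable tilts lie in a set on which the second-order behavior of $u$ is continuous. We then rescale the Gibbs measure affinely and extract a limit. Finally, we show that this continuity forces the limit to have the required Gaussian marginal.

### A.1 Elementary convex-analytic tools

A sequence $f_k$ *epi-converges* to $f$ if, for every $x$, we have $\liminf f_k(x_k)\ge f(x)$ whenever $x_k\to x$, and $f_k(x_k)\to f(x)$ for some such sequence. We use three facts about proper lower semicontinuous convex functions (Rockafellar and Wets, 1998, Theorems 7.6, 7.17, and 11.34).

- **(E1)** A sequence with $f_k\ge0=f_k(0)$ has a subsequence that epi-converges to a function of the same class.
- **(E2)** If $\operatorname{dom}f$ has nonempty interior, epi-convergence is equivalent to pointwise convergence on a dense set. It implies convergence off the boundary of $\operatorname{dom}f$, uniformly on compact subsets of the interior.
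- **(E3)** The sequence $f_k$ epi-converges to $f$ if and only if the conjugates $f_k^*$ epi-converge to $f^*$.

### A.2 A maximal inequality

For $z\in\mathcal O$, $h>0$, and $\kappa\ge2$, define
$$
S(z,h,\kappa)=\Bigl\{z'\in\mathcal O:\ \frac1\kappa\le\frac{h+D(z',\theta)}{h+D(z,\theta)}\le\kappa\ \text{ for all }\theta\in\operatorname{dom}G\Bigr\}.
$$
These sets are relatively closed in $\mathcal O$ and increase with $h$ and $\kappa$. They can be arbitrarily eccentric, and they need not shrink to $z$ as $h\downarrow0$.

The definition adapts the metric of Thompson (1963). The next lemma is the Vitali argument, with an engulfing property like that of Macbeath regions (Ewald et al., 1970). Caffarelli and Gutiérrez (1996) prove related inequalities for sections of a convex function whose Monge–Ampère measure is doubling. No such condition is needed here. Call $h$ *dyadic* if $h\in\{1,1/2,1/4,\ldots\}$.

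**Lemma A.1 (Maximal inequality).** *Let $F\subset\mathcal O$ be measurable, $\delta>0$, and $\kappa\ge2$. The set of $z\in\mathcal O$ for which*
$$
|F\cap S(z,h,\kappa)|>\delta|S(z,h,\kappa)|\tag{A.1}
$$
*for some dyadic $h$ has outer measure at most $(2\kappa^2)^p|F|/\delta$.*

*Proof.* We first prove the doubling bound
$$
|S(z,h,\kappa)|\le(2\kappa)^p|S(z,h,2)| .\tag{A.2}
$$
Let $z'\in S(z,h,\kappa)$, $s=1/(2\kappa)$, and $z_s=(1-s)z+sz'\in\mathcal O$. Then
$$
D(z_s,\theta)=(1-s)D(z,\theta)+sD(z',\theta)-r,\qquad r=(1-s)u(z)+su(z')-u(z_s)\ge0 .
$$
At a point where $D(z,\theta)=0$, we have $D(z',\theta)\le(\kappa-1)h$. Since $D(z_s,\theta)\ge0$, it follows that $r\le s(\kappa-1)h$. For every $\theta\in\operatorname{dom}G$ we therefore have
$$
1-s\kappa\le\frac{h+D(z_s,\theta)}{h+D(z,\theta)}\le1+s\kappa .
$$
Thus $z_s\in S(z,h,2)$, which proves (A.2).

Every set $S(z,h,\kappa)$ satisfying (A.1) has positive finite measure. Select a maximal disjoint family of such sets with $h=1$, enlarge it maximally with sets having $h=1/2$, and continue. The result is a countable disjoint family $S(z_i,h_i,\kappa)$.

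If $(z,h)$ satisfies (A.1), then $S(z,h,\kappa)$ meets some $S(z_i,h_i,\kappa)$ with $h_i\ge h$. A common point also lies in $S(z,h_i,\kappa)$, and multiplying the two ratios gives $z\in S(z_i,h_i,\kappa^2)$. By (A.2), the outer measure in question is at most
$$
\sum_i|S(z_i,h_i,\kappa^2)|\le(2\kappa^2)^p\sum_i|S(z_i,h_i,\kappa)|\le(2\kappa^2)^p|F|/\delta.\qquad\square
$$

We apply this inequality to sets on which both the Hessian and the flat pieces of $u$ vary continuously. For $z\in\mathcal O$, put
$$
\mathcal F(z)=\{y:u(z+y)+u(z-y)\le2u(z)\}.
$$

**Lemma A.2 (Sets of continuity).** *There are measurable sets $E_j\subset\mathcal A$, $j\ge1$, with the following properties. If $z_k\in E_j$ and $z_k\to z'\in\mathcal O$, then $z'\in E_j$ and:*

*(a) for every $a\in\mathbb R^p$ and every positive sequence $\epsilon_k\to0$,*
$$
\epsilon_k^{-2}\{u(z_k+\epsilon_ka)+u(z_k-\epsilon_ka)-2u(z_k)\}\to a^\top H_{z'}a;
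$$

*(b) every $y\in\mathcal F(z')$ is a limit of points $y_k\in\mathcal F(z_k)$.*

*Moreover, almost every $z\in\mathcal O$ satisfies:*

*(c) for each integer $\kappa\ge2$ there is $j_0$ such that $|S(z,h,\kappa)\setminus E_j|\le2^{-j}|S(z,h,\kappa)|$ for all $j\ge j_0$ and all dyadic $h$.*

*Proof.* Cover $\mathcal O$ by compact cubes $Q_i\subset\mathcal O$, $i\ge1$, forming a locally finite family in $\mathcal O$. On $Q_i\cap\mathcal A$, the functions
$$
\omega_m(z)=\sup_{0<\|y\|\le1/m}\|y\|^{-2}\bigl|u(z+y)+u(z-y)-2u(z)-y^\top H_zy\bigr|
$$
are measurable for large $m$ and tend to zero. The graph of $\mathcal F$ is closed in $\mathcal O\times\mathbb R^p$, so $z\mapsto\operatorname{dist}\{y,\mathcal F(z)\}$ is lower semicontinuous for every $y$.

The theorems of Egorov and Lusin give compact sets $E_{ij}\subset Q_i\cap\mathcal A$ with $|Q_i\setminus E_{ij}|\le2^{-i}4^{-j}$ and two properties. First, $\omega_m\to0$ uniformly on $E_{ij}$. Second, the restrictions to $E_{ij}$ of $H_z$ and of $\operatorname{dist}\{y,\mathcal F(z)\}$, $y\in\mathbb Q^p$, are continuous. Distances are 1-Lipschitz in $y$, so this continuity holds for all $y$.

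Put $E_j=\bigcup_iE_{ij}$. A sequence in $E_j$ converging in $\mathcal O$ meets only finitely many $E_{ij}$, which gives $z'\in E_j$, (a), and (b). For (c), apply Lemma A.1 with $F=\mathcal O\setminus E_j$ and $\delta=2^{-j}$. The resulting bounds $(2\kappa^2)^p2^{-j}$ are summable, and the Borel–Cantelli lemma applies. $\square$

### A.3 Affine rescaling

For the rest of Section A, fix $z\in\mathcal A$ satisfying Lemma A.2(c), and fix a sequence $1\le t_k\to\infty$. It suffices to prove the convergence in Definition 2.2 along a subsequence.

The set $\mathcal L_t=\{y:tD(z,\theta_z+y)\le1\}$ is compact and convex, contains zero, and has nonempty interior. By John's ellipsoid theorem, there are a symmetric $A_k\succ0$ and a vector $c_k$ with
$$
\mathbb B(c_k,1)\subset A_k^{-1}\mathcal L_{t_k}\subset\mathbb B(c_k,p).
$$
In particular, $\|c_k\|\le p$ and $A_k^{-1}\mathcal L_{t_k}\subset\mathbb B(0,2p)$. Define
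$$
\phi_k(\xi)=t_kD(z,\theta_z+A_k\xi),\qquad R_k=t_k^{1/2}A_k,\qquad B_k=(t_kA_k)^{-1}.
$$
Convexity gives
$$
\phi_k\ge0=\phi_k(0),\qquad\phi_k\le1\text{ on }\mathbb B(c_k,1),\qquad\phi_k(\xi)\ge\frac{\|\xi\|}{2p}-1.\tag{A.3}
$$
Direct calculation shows that the conjugate $U_k=\phi_k^*$ satisfies
$$
U_k(x)=t_k\{u(z+B_kx)-u(z)-\theta_z^\top B_kx\}\ge0,\tag{A.4}
$$
$$
t_kD(z+B_kx,\theta_z+A_k\xi)=\phi_k(\xi)+U_k(x)-x^\top\xi.\tag{A.5}
$$

**Lemma A.3 (Compactness).** *Along a subsequence, the following statements hold.*

*(i) The functions $\phi_k$ and $U_k$ epi-converge to $\phi$ and $U=\phi^*$, and $e^{-\phi_k}\to e^{-\phi}$ in $L^1$ with $0<\int e^{-\phi}<\infty$. The set $\mathcal U=\operatorname{int}\operatorname{dom}U$ contains zero, and $U_k\to U$ uniformly on its compact subsets.*

*(ii) For all $x$ and $d$, $U_k(x+d)+U_k(x-d)\ge2\|d\|-2p\|x\|-2$. The same bound holds for $U$.*

*(iii) $R_k\to R$ and $B_k\to B$, where $BR=0$, $\mathcal U+\operatorname{range}R=\mathcal U$, and $U(Ra)=\frac12a^\top Ha$.*

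*(iv) For $x\in\mathcal U$, we have $z+Bx\in\mathcal O$ and $u(z+Bx)=u(z)+\theta_z^\top Bx$.*

*Proof.* By (E1), we may assume that $\phi_k$ epi-converges and $c_k$ converges. The limit inherits (A.3), which also gives $U\le1$ on $\mathbb B(0,1/(2p))$. The boundary of a convex set is null, so (E2), (E3), and dominated convergence prove (i). The second bound in (A.3) gives $U_k(x)\ge c_k^\top x+\|x\|-1$, and likewise for $U$. This implies (ii).

Since $B_kR_k=t_k^{-1/2}I$, equations (2.2) and (A.4) give $U_k(R_ka)\to\frac12a^\top Ha$. Hence $R_k$ is bounded by (ii). By convexity, $\mathcal L_t\supset t^{-1}\mathcal L_1$ for $t\ge1$, so $\mathcal L_t$ contains a ball of radius $r/t$ for a fixed $r>0$. It follows that $\|B_k\|\le2p/r$. Pass to limits $R$ and $B$, which satisfy $BR=0$.

Epi-convergence gives $U(Ra)\le\frac12a^\top Ha<\infty$ for all $a$. As $0\in\mathcal U$, the open convex set $\mathcal U$ contains $\operatorname{range}R$ and is invariant under translation by it. Local uniform convergence now gives equality, proving (iii).

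For $x\in\mathcal U$, the sequence $U_k(x)$ is eventually bounded, so the expression in braces in (A.4) tends to zero. Lower semicontinuity of $u$ and the subgradient inequality give the identity in (iv). Applying it to $(1+\epsilon)x\in\mathcal U$ shows that $z+(1+\epsilon)Bx\in\operatorname{dom}u$. Since $z\in\mathcal O$, convexity gives $z+Bx\in\mathcal O$. $\square$

Call $x\in\mathcal U$ *good* if, for some $j$, we have $z+B_kx\in E_j$ for infinitely many $k$.

**Lemma A.4 (Good points).** *Almost every $x\in\mathcal U$ is good.*

*Proof.* Let $\mathcal K\subset\mathcal U$ be compact. Choose $\epsilon>0$ so that $(1+\epsilon)\mathcal K$ and $-\epsilon\mathcal K$ lie in $\mathcal U$. For large $k$, $U_k$ is bounded by a constant $C$ on these two sets and on $\mathcal K$. In particular, $z+B_k\mathcal K\subset\mathcal O$.

Let $x\in\mathcal K$ and $\xi\in\operatorname{dom}\phi_k$, and write $\Delta\ge0$ for the quantity in (A.5). Fenchel's inequality bounds both $(1+\epsilon)x^\top\xi$ and $-\epsilon x^\top\xi$ by $\phi_k(\xi)+C$. Therefore
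$$
\Delta\le(1+\epsilon^{-1})\{\phi_k(\xi)+C\},\qquad\phi_k(\xi)\le(1+\epsilon^{-1})(\Delta+C).
$$
Choose dyadic $h_k$ with $1\le t_kh_k<2$, and an integer $\kappa\ge2(1+\epsilon^{-1})(1+C)$. The two inequalities show that
$$
\mathcal K\subset S_k:=B_k^{-1}\{S(z,h_k,\kappa)-z\}.
$$
Conversely, let $x\in S_k$. For $\xi\in\mathbb B(c_k,1)$ we have $0\le\phi_k(\xi)\le1$ and $0\le\Delta\le3\kappa$. The oscillation $2\|x\|$ of $x^\top\xi$ on this ball is thus at most $3\kappa+1$, so $|S_k|\le(4\kappa)^p$.

Ratios of volumes are affine invariant. Lemma A.2(c) therefore gives, for all large $k$ and all $j\ge j_0$,
$$
|\{x\in\mathcal K:z+B_kx\notin E_j\}|\le2^{-j}(4\kappa)^p .
$$
A point of $\mathcal K$ that is not good belongs to this set for all large $k$. By Fatou's lemma, such points have measure at most $2^{-j}(4\kappa)^p$. Let $j\to\infty$. $\square$

### A.4 Identification of the limit

Let $P$ be the orthogonal projection onto $(\ker B)^\perp$, and put $\mathcal U_0=\mathcal U\cap\ker B$. Write $\xi=\xi_1+\xi_2$ with $\xi_1\in\ker B$ and $\xi_2=P\xi$. Define
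$$
L_0(\xi_1)=\sup_{x\in\mathcal U_0}\{x^\top\xi_1-U(x)\}.
$$
The next lemma uses Lemma A.2(b) to show that the fibers in the direction $\xi_2$ all have the same shape.

**Lemma A.5 (Congruent fibers).** *If $\xi$ has density proportional to $e^{-\phi}$, then $\xi_1$ has density proportional to $e^{-L_0}$ on $\ker B$.*

*Proof.* The set $\mathcal C=P\mathcal U$ is an open convex neighborhood of zero in $(\ker B)^\perp$. We claim that, whenever $x\in\mathcal U$ and $Px\pm c\in\mathcal C$, there is a vector $d$ with
$$
Pd=c,\qquad U(x+d)+U(x-d)\le2U(x).\tag{A.6}
$$
Suppose first that $x$ is good, and work along a subsequence with $z+B_kx\in E_j$. Since $B=BP$, Lemma A.3(iv) gives $Bc\in\mathcal F(z+Bx)$. By Lemma A.2(b), there are $y_k\in\mathcal F(z+B_kx)$ with $y_k\to Bc$. For $d_k=B_k^{-1}y_k$, equation (A.4) gives
$$
U_k(x+d_k)+U_k(x-d_k)\le2U_k(x).
$$
Lemma A.3(ii) shows that $d_k$ is bounded. A limit point $d$ satisfies $Bd=Bc$, so $Pd=c$, and epi-convergence gives (A.6).

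A general $x$ is a limit of good points $x^i$, and $Px^i\pm c\in\mathcal C$ for large $i$. The corresponding vectors $d^i$ are bounded by Lemma A.3(ii). Lower semicontinuity of $U$ and its continuity at $x$ complete the proof of the claim.

For $c\in\mathcal C$, put
$$
L(\xi_1,c)=\sup\{x^\top\xi_1-U(x):Px=c\}.
$$
The slice $\{Px=c\}$ meets $\mathcal U$, so by convexity the supremum is unchanged when restricted to $\mathcal U$. In particular, $L(\xi_1,0)=L_0(\xi_1)$. The function $L(\xi_1,\cdot)$ is concave and exceeds $-\infty$ on the open set $\mathcal C$. It is therefore either identically $+\infty$ or finite and continuous.

In the finite case, (A.6) gives
$$
2\{x^\top\xi_1-U(x)\}\le L(\xi_1,Px+c)+L(\xi_1,Px-c).
$$
Taking the supremum over $x\in\mathcal U$ with $Px$ fixed shows that $L(\xi_1,\cdot)$ is also midpoint convex. Hence it is affine, say $L(\xi_1,c)=L_0(\xi_1)+c^\top b(\xi_1)$ with $b(\xi_1)\in(\ker B)^\perp$. Consequently,
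$$
\phi(\xi)=\sup_{x\in\mathcal U}\{x^\top\xi-U(x)\}=\sup_{c\in\mathcal C}\{c^\top\xi_2+L(\xi_1,c)\}=L_0(\xi_1)+\sigma_{\mathcal C}\{\xi_2+b(\xi_1)\}.
$$
In the infinite case, $\phi(\xi)=L_0(\xi_1)=\infty$. In both cases, integration over $\xi_2$ gives $e^{-L_0(\xi_1)}\int e^{-\sigma_{\mathcal C}}$. The last factor does not depend on $\xi_1$, and it is positive and finite by Lemma A.3(i). $\square$

*Proof of Theorem 3.1.* For $a\in\mathbb R^p$, the function
$$
q_a(x)=U(x+Ra)+U(x-Ra)-2U(x)
$$
is continuous on $\mathcal U$. It is the limit of the same expression formed with $U_k$ and $R_k$. At a good point, (A.4) and Lemma A.2(a) with $\epsilon_k=t_k^{-1/2}$ give $q_a(x)=a^\top H_{z+Bx}a$.

For fixed $e\in\ker B$, it follows that $q_a(x+e)=q_a(x)$ for almost every $x\in\mathcal U\cap(\mathcal U-e)$. By continuity, this holds for every such $x$. Taking $x=0$ and using Lemma A.3(iii), we obtain
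$$
q_a(x)=a^\top Ha\qquad(x\in\mathcal U_0).
$$
Because $BR=0$, the set $\mathcal U_0$ is invariant under translation by $\operatorname{range}R$. For $x\in\mathcal U_0$, the continuous function $a\mapsto U(x+Ra)-\frac12a^\top Ha$ thus has vanishing second differences and is affine:
$$
U(x+Ra)=U(x)+m(x)^\top a+\tfrac12a^\top Ha.\tag{A.7}
$$
The left side is convex in $x$. Replace $a$ by $sa$, drop the constant term, divide by $|s|$, and let $s\to\pm\infty$. This shows that $m(x)^\top a$ is both convex and concave in $x$. Lemma A.3(iii) also gives $m(Ra)=Ha$. Hence $m(x)=\Lambda x$ for a linear map $\Lambda:\ker B\to\mathbb R^p$ with $\Lambda R=H$.

Substituting $x+Ra$ for $x$ in the definition of $L_0$ and using (A.7) yields
$$
L_0(\xi_1+\Lambda^\top a)=L_0(\xi_1)+(Ra)^\top\xi_1+\tfrac12a^\top Ha .
$$
Exponentiate the negative of both sides and integrate over $\ker B$. The matrix $R$ is symmetric with range in $\ker B$, so $(Ra)^\top\xi_1=a^\top R\xi$. Lemma A.5 and translation invariance of Lebesgue measure give
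$$
\mathbb E\exp(-a^\top R\xi)=\exp(\tfrac12a^\top Ha),
$$
that is, $R\xi\sim N(0,H)$. If $\ker B=\{0\}$, this holds trivially with $R=H=0$.

Under $\pi_{t_k,z}$, we have $\sqrt{t_k}(\theta-\theta_z)=R_k\xi^{(k)}$, where $\xi^{(k)}$ has density proportional to $e^{-\phi_k}$. By Lemma A.3, this converges in law to $R\xi$. Thus $z$ is regular. Convergence of moments is the case $e_k=0$ of Lemma B.1(ii) below. $\square$

## B Remaining proofs for Section 3

This section proves Proposition 3.2 directly and derives Theorem 3.3 from a deterministic perturbation lemma and an empirical-process bound.

### B.1 The pointwise criterion

*Proof of Proposition 3.2.* There are $c,\delta>0$ such that, for $\|\alpha\|\le\delta$ and all $w$,
$$
f\{\alpha,\chi(\alpha)+w\}-f\{\alpha,\chi(\alpha)\}\ge\sigma_{F_\alpha}(w)\ge c\|w\|,\qquad f\{\alpha,\chi(\alpha)\}\ge c\|\alpha\|^2.\tag{B.1}
$$
By convexity, $f\ge c'\|(\alpha,\gamma)\|$ outside $\mathbb B(0,\delta)$ for some $c'>0$. For small $y=(y_1,y_2)$, these bounds give
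$$
u(z+y)-u(z)-\theta_0^\top y=\sup_{\|\alpha\|\le\delta}\bigl[y_1^\top\alpha+y_2^\top\chi(\alpha)-f\{\alpha,\chi(\alpha)\}\bigr]=\tfrac12y_1^\top J^{-1}y_1+o(\|y\|^2),
$$
since only $\alpha=O(\|y\|)$ can contribute. This proves (2.2).

Put $\alpha_t=v/\sqrt t$, and consider the increment
$$
t\bigl[f\{\alpha_t,\chi(\alpha_t)+w/t\}-f\{\alpha_t,\chi(\alpha_t)\}\bigr].
$$
Its lower limit is at least $\sigma_{F_0}(w)$ by (B.1). Monotonicity of difference quotients and continuity of $f$ bound its upper limit by $f(0,sw)/s$ for each small $s>0$. This bound tends to $\sigma_{F_0}(w)$ as $s\downarrow0$.

The substitution $(\alpha,\gamma)=\{\alpha_t,\chi(\alpha_t)+w/t\}$ multiplies Lebesgue measure by a constant power of $t$, and the region $\|\alpha\|>\delta$ has exponentially small mass. By (B.1) and dominated convergence, the density of $(v,w)$ converges in $L^1$ to one proportional to $\exp\{-\frac12v^\top Jv-\sigma_{F_0}(w)\}$. Hence $v\to_dN(0,J^{-1})$ and $\sqrt t\gamma\to0$ in probability. $\square$

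### B.2 Perturbation of the population limit

Put $g_t(v)=tD(z,\theta_z+v/\sqrt t)$.

**Lemma B.1 (Convex perturbations).** *Let $z\in\mathcal A$ and $t_k\to\infty$. Let $e_k$ be continuous functions with $e_k(0)=0$ that converge locally uniformly to a function equal to $w^\top v$ on $T$. Suppose that $f_k=g_{t_k}+e_k$ is convex.*

*(i) For large $k$, $f_k$ is coercive, and its minimizers converge to $-Hw$.*

*(ii) If $z$ is regular, the law $\mu_k$ with density proportional to $e^{-f_k}$ converges to $N(-Hw,H)$ weakly and with all moments.*

*Proof.* By (2.2), $g_t^*(a)\to\frac12a^\top Ha$ for each $a$. Facts (E2) and (E3) show that $g_{t_k}$ epi-converges to the function equal to $\frac12v^\top H^+v$ on $T$ and to $+\infty$ elsewhere. Hence $f_k$ epi-converges to the function $f$ obtained by adding $w^\top v$, whose unique minimizer is $-Hw$.

Choose $r_0$ with $f>r_0$ on the sphere of radius $r_0$. By compactness, $f_k\ge r_0$ there for large $k$. Convexity and $f_k(0)=0$ give $f_k(v)\ge\|v\|$ for $\|v\|\ge r_0$. The minimizers therefore exist and stay bounded, and epi-convergence implies that their limit points minimize $f$. This proves (i).

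For $\|v\|\ge2r\ge2r_0$, convexity gives $f_k(v)\ge2f_k(v/2)\ge r+f_k(v/2)$. Integrating, we obtain
$$
\mu_k(\|v\|\ge2r)\le2^pe^{-r}.\tag{B.2}
$$
Let $\nu_k$ have density proportional to $\exp(-g_{t_k})$. Regularity implies, for every continuous $\varphi$ with compact support,
$$
\int\varphi e^{-e_k}\,d\nu_k\to\int\varphi(v)e^{-w^\top v}\,N(0,H)(dv)=e^{w^\top Hw/2}\int\varphi\,dN(-Hw,H).
$$
The sequence $\mu_k\propto e^{-e_k}\nu_k$ is tight by (B.2). Taking ratios in the last display shows that every weak limit point is proportional, and hence equal, to $N(-Hw,H)$. The tail bound (B.2) gives convergence of moments. $\square$

### B.3 The empirical perturbation

For $0<\epsilon\le1$, put
$$
\ell_{\epsilon,v}(x)=\epsilon^{-1}\{\ell(x,\theta_z+\epsilon v)-\ell(x,\theta_z)\},
$$
and let $\ell_{0,v}$ be the limit as $\epsilon\downarrow0$. Define
$$
Z_n(\epsilon,v)=n^{-1/2}\sum_{i=1}^n\{\ell_{\epsilon,v}(X_i)-\mathbb E\ell_{\epsilon,v}(X)\}.
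$$

**Lemma B.2 (Tightness and linearity).** *Suppose that Assumption 2.1 holds and $z\in\mathcal A$. The processes $Z_n$ are tight in $C([0,1]\times\mathbb R^p)$ under local uniform convergence. Almost surely, $Z_n(0,v)=w_n^\top v$ for all $v\in T$, and $\theta\mapsto P_T\psi(X,\theta)$ is continuous at $\theta_z$.*

*Proof.* Let $L_r(x)$ be the Lipschitz constant of $\ell(x,\cdot)$ on $\mathbb B(\theta_z,r)$. By convexity, it is at most a constant times the maximum of $|\ell(x,\cdot)|$ over the center and vertices of a cube containing $\mathbb B(\theta_z,r+1)$. Hence $\mathbb EL_r^2<\infty$.

For $\|v\|\le r$, the function $\ell_{\epsilon,v}$ is bounded in absolute value by $rL_r$ and is $L_r$-Lipschitz in $v$. It is also continuous and nondecreasing in $\epsilon$. For each $v$ in a $\delta$-net of $\mathbb B(0,r)$, partition $[0,1]$ at $O(\delta^{-2})$ points $\epsilon_i$ so that
$$
\mathbb E(\ell_{\epsilon_{i+1},v}-\ell_{\epsilon_i,v})^2\le\mathbb E\{2rL_r(\ell_{\epsilon_{i+1},v}-\ell_{\epsilon_i,v})\}\le\delta^2 .
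$$
The $O(\delta^{-p-2})$ brackets $[\ell_{\epsilon_i,v}-\delta L_r,\ \ell_{\epsilon_{i+1},v}+\delta L_r]$ cover the class and have $L^2$ size $O(\delta)$. A class with finite bracketing entropy integral is Donsker (van der Vaart, 1998, Theorem 19.5), so its empirical process is asymptotically equicontinuous. The map $(\epsilon,v)\mapsto\ell_{\epsilon,v}$ is uniformly continuous into $L^2$ on $[0,1]\times\mathbb B(0,r)$. Tightness follows.

If $z+y\in\partial G(\theta_z)$, then $u(z+sy)=u(z)+s\theta_z^\top y$ for $0\le s\le1$. By (2.2), $y^\top Hy=0$, so $y\in T^\perp$. Since $M$ is finite, $\partial G(\theta_z)=\partial M(\theta_z)+\partial\rho(\theta_z)$, and this set contains $z$. A translate of $\partial M(\theta_z)$ therefore lies in $T^\perp$. For $v\in T$, the directional derivatives of $M$ then satisfy
$$
\mathbb E(\ell_{0,v}+\ell_{0,-v})=M'(\theta_z;v)+M'(\theta_z;-v)=0 .
$$
The integrand is the width of $\partial_\theta\ell(X,\theta_z)$ in direction $v$. It is nonnegative and thus vanishes almost surely.

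Applying this to a basis of $T$ shows that $P_T\partial_\theta\ell(X,\theta_z)$ is almost surely a single point. Hence $\ell_{0,v}(X)=v^\top\psi(X,\theta_z)$ for all $v\in T$. The continuity assertion follows because the subdifferential is locally bounded and has a closed graph. $\square$

*Proof of Theorem 3.3.* With $t=\eta n\ge1$ and $v=\sqrt t(\theta-\theta_z)$,
$$
\eta n\{G_n(\theta)-G_n(\theta_z)-z^\top(\theta-\theta_z)\}=g_t(v)+\sqrt\eta\,Z_n(t^{-1/2},v).\tag{B.3}
$$
The left side is convex. Consider any deterministic sequence of data sets, of diverging sizes $n$, on which the linearity in Lemma B.2 holds and along which $(Z_n,w_n)\to(Z,w)$.

Lemma B.1(i), applied to (B.3) with $\eta=1$, shows that the tilted empirical criterion is eventually coercive and that
$$
\sqrt n(\hat\theta_n-\theta_z)+Hw_n\to0.\tag{B.4}
$$
Coercivity and convexity make the posterior proper at every positive rate. Suppose further that $z$ is regular, and let $\eta_n\in\mathcal E_n$. Along any subsequence on which $\eta_n\to\eta\in[0,\eta_U]$, Lemma B.1(ii) applies to (B.3) with $\sqrt\eta\,w$ in place of $w$. Since the rates were arbitrary,
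$$
\sup_{\eta\in\mathcal E_n}W_2\Bigl[\operatorname{Law}\{\sqrt{\eta n}(\theta-\theta_z)\mid\mathcal D_n\},\,N(-\sqrt\eta Hw_n,H)\Bigr]\to0.\tag{B.5}
$$

We now transfer these statements to random data, assigning the value $+\infty$ to an error when the criterion is not coercive. Suppose that the error in (B.4) or (B.5) exceeds some $\delta>0$ with probability greater than $\delta$ for infinitely many $n$. By tightness, $(Z_n,w_n)$ lies in a fixed compact set with probability at least $1-\delta/2$. We can then select data sets for which the error exceeds $\delta$, linearity holds, and $(Z_n,w_n)$ converges along a subsequence. This contradicts the preceding paragraph.

Thus (B.4) and (B.5) hold in probability. The central limit theorem for $w_n$ gives (i), and recentering (B.5) by means of (B.4) gives (ii). $\square$

## C Proofs for Section 4

All limits in this section are in probability, and those in the first proof are uniform over $\eta\in\mathcal E_n$.

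*Proof of Theorem 4.1.* Convergence in $W_2$ implies convergence of means and covariances. Theorem 3.3(ii) therefore gives $\hat H\to H$ and shows that the conditional law of $\sqrt{\eta n}(\theta-\bar\theta)$ tends to $N(0,H)$ in $W_2$.

For $\delta<1$, put
$$
\omega_\delta(x)=\sup_{\|\theta-\theta_z\|\le\delta}\|P_T\{\psi(x,\theta)-\psi(x,\theta_z)\}\|\le2L_1(x).
$$
Lemma B.2 and dominated convergence give $\mathbb E\omega_\delta^2\to0$ as $\delta\downarrow0$. Consistency of $\hat\theta_n$, the law of large numbers, and the Cauchy–Schwarz inequality then yield $P_T\hat KP_T\to P_TKP_T$. The envelope $L_1$ also gives $\hat K=O_p(1)$. Since $H=HP_T$, we conclude that $\hat V\to V$.

Put $\xi=\Sigma^{-1/2}(\theta-\bar\theta)$, so that $\mathbb E(\|\xi\|^2\mid\mathcal D_n)=p$ and
$$
\sqrt n(\theta_{\rm calib}-\hat\theta_n)=\hat V^{1/2}\xi,\qquad\sqrt{\eta n}(\theta-\bar\theta)=\hat H^{1/2}\xi .
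$$
Let $Q=V^{1/2}(H^{1/2})^+$. The symmetric root $V^{1/2}$ vanishes on $T^\perp$, so $QH^{1/2}=V^{1/2}P_T=V^{1/2}$ and $QHQ^\top=V$. Continuity of the square root on positive semidefinite matrices gives
$$
\mathbb E\bigl(\|\hat V^{1/2}\xi-Q\hat H^{1/2}\xi\|^2\mid\mathcal D_n\bigr)\le\|\hat V^{1/2}-Q\hat H^{1/2}\|^2\,\mathbb E(\|\xi\|^2\mid\mathcal D_n)\to0 .
$$
The conditional law of $Q\hat H^{1/2}\xi$ tends to $N(0,V)$, which proves the assertion for $W_2$.

Finally, $\Gamma\hat V^{1/2}$ has full row rank with probability tending to one. On that event, $\Gamma\hat V^{1/2}\xi$ has a log-concave density by Prékopa's theorem. Log-concave densities that converge weakly to a law with a density also converge in total variation (Cule and Samworth, 2010, Proposition 2). Among such densities, a small $W_2$ distance to $N(0,\Gamma V\Gamma^\top)$ therefore forces a small total-variation distance. This proves the last assertion. $\square$

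To justify the use of simulated moments, let $\tilde\theta$ and $\tilde\Sigma$ be the mean and covariance of a diverging number of independent posterior draws. The fourth moments of an isotropic log-concave vector are bounded by a constant depending only on $p$. Chebyshev's inequality therefore gives
$$
\Sigma^{-1/2}(\tilde\theta-\bar\theta)\to0,\qquad\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}\to I .
$$
It follows that $\eta n\tilde\Sigma\to H$. For a new draw $\theta$, the conditional law of $\sqrt{\eta n}(\theta-\tilde\theta)$ tends to $N(0,H)$ in $W_2$, and $\tilde\Sigma^{-1/2}(\theta-\tilde\theta)$ has conditional second moment $O_p(1)$. The preceding proof uses no other property of $\bar\theta$ and $\Sigma$.

*Proof of Corollary 4.2.* Put $s^2=\nabla\tau(\theta_z)^\top V\nabla\tau(\theta_z)>0$. By Theorem 4.1 and the delta method, the conditional law of $\sqrt n\{\tau(\theta_{\rm calib})-\tau(\hat\theta_n)\}$ converges weakly in probability to $N(0,s^2)$ at any selected rate. Its quantiles therefore converge to those of $N(0,s^2)$. By Theorem 3.3(i), $\sqrt n\{\tau(\theta_z)-\tau(\hat\theta_n)\}\to_dN(0,s^2)$. Slutsky's lemma gives the stated coverage. $\square$
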